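\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\cal C}}
\newcommand{\G}{{\cal G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\bigskip\begin{center}{\bf #1}\end{center}}

\title{Linear estimation of a H\"older mean of Gaussian random fields is minimax up to an iterated logarithm for every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copies of a random field are observed with noise, each on its own nonrandom finite set of points. For independent Gaussian fields and errors with given covariances, and a mean function in a H\"older ball, we find the minimax error in the uniform norm for every design, within a factor of order $\log\log n$. Here $n$ is the total number of observations. A linear estimator attains this error within the same factor. The factor is sharp: for suitable covariance functions depending on $n$, a nonlinear estimator beats all linear ones by a factor of order $\log\log n$. If only a joint sub-Gaussian bound is assumed, so that the copies may be dependent, the linear estimator is minimax up to an absolute constant. For independent copies of a continuous field, under moment conditions only, we also describe exactly the designs that admit uniformly consistent estimators of the mean and of the covariance function.
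\end{abstract}

\head{1. Introduction}

Consider $N$ series of observations
\begin{equation}\label{model}
Y_{ij}=f_j(X_{ij})+\xi_{ij},\qquad i=1,\ldots,n_j,\quad j=1,\ldots,N,
\end{equation}
where the $f_j$ are random fields on $\Theta=[0,1]^k$ with a common unknown mean $\mu(t)=\E f_j(t)$, and the $\xi_{ij}$ are centered errors. Put $n=\sum_j n_j$. The design $X=\{X_{ij}\}$ is an arbitrary nonrandom array. Different series may have different lengths and occupy different parts of $\Theta$. A random design that is independent of the fields and the errors is covered conditionally, whatever the dependence between its points.

We ask how accurately $\mu$ can be estimated in the uniform norm from a given design, and whether weighted sums of the observations reach that accuracy.

The question comes from Linke, Borisov and Ruzankin (2023). They constructed uniformly consistent kernel-type estimators of the mean and covariance functions with no conditions on the correlation of the points within a series, provided that every series fills $\Theta$ densely. Sparse series were treated by Linke and Borisov (2024). These results give sufficient conditions for consistency. They leave open what a given design makes possible.

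Earlier work on optimal accuracy falls into two groups. The first fixes a sampling scheme. Cai and Yuan (2011) found the minimax $L_2$ rates for a grid common to all series and for independently sampled points. Uniform rates for pooled smoothers under random sampling are due to Li and Hsing (2010) and Zhang and Wang (2016). Berger, Hermann and Holzmann (2023) obtained minimax rates in the uniform norm for common grids. The recent papers by Gupta and Sriperumbudur (2026), Patilea and Saidi (2026) and Dette and Hu (2026) work with randomly sampled points.

The second group concerns general Gaussian models. For one linear functional and a symmetric convex class, linear estimators are minimax up to an absolute constant (Ibragimov and Khasminskii, 1985; Donoho, 1994a). For the uniform norm they are asymptotically minimax over H\"older classes under an equidistant design with independent errors, and in white noise (Korostelev, 1993; Donoho, 1994b). For an arbitrary design and covariance, the theorem on functionals and a union bound leave a gap of order $\sqrt{\log n}$. Logarithmic gaps also appear in the general theory of Juditsky and Nemirovski (2020). A gap of order $\sqrt{\log n}$ is too wide to distinguish uniform from pointwise estimation, and we know of no smaller general bound.

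We show that, for H\"older classes, the largest possible loss from using linear estimators has the exact order $\log\log n$ (Theorems 1 and 2). Within this factor, the minimax error of every design equals a packing radius, and also the value of a convex minimization problem. Over the wider class of jointly sub-Gaussian observations, that value gives the minimax error up to an absolute constant (Theorem 3).

Section 2 states these results. In Section 3 we evaluate the minimax error for designs with two noiseless observations per series, where local averages can lose a power of $N$. Section 4 gives necessary and sufficient conditions for uniform consistency. Section 5 is a summary, and Section 6 contains the proofs.

\head{2. Main assumptions and results}

We write $\|\cdot\|$ for the uniform norm of a function, $|\cdot|$ for the Euclidean norm, and $g_X=(g(X_{ij}))\in\R^n$. Thus $Y=\mu_X+\eta$, where $\eta$ is a centered random vector. Positive constants $c$ and $C$ may change from line to line.

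The mean belongs to a compact convex set $\C\subset C(\Theta)$ with $\C=-\C$. Let $\omega_\C(\delta)$ be the supremum over $g\in\C$ of the moduli of continuity of $g$ at $\delta$. The main example is the H\"older ball $H(\alpha,L)$, $\alpha>0$. Its elements have derivatives of orders $0,\ldots,\lceil\alpha\rceil-1$ bounded by $L$, and those of the highest order are H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$.

Fix a covariance function $\Gamma$ on $\Theta^2$ and a number $\sigma\ge0$. Let $\Sigma$ be the block diagonal matrix with blocks
$$\Sigma_j=\big(\Gamma(X_{ij},X_{i'j})+\sigma^2{\bf 1}(i=i')\big)_{i,i'\le n_j}.$$
It may be singular. Let $\eta^0$ have the law $N(0,\Sigma)$. We consider two assumptions.

\medskip
$({\bf G})$ {\it The fields are Gaussian with covariance $\Gamma$, the errors are $N(0,\sigma^2)$, and all of them are independent. Thus $\eta$ has the law of $\eta^0$.}

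\medskip
$({\bf S})$ {\it The law of $\eta$ is unknown, and $\E\exp\ip{w}{\eta}\le\exp(\ip{w}{\Sigma w}/2)$ for all $w\in\R^n$.}

\medskip
In (S), $\Gamma$ and $\sigma$ serve only as upper bounds. The condition holds, for instance, for independent Gaussian fields whose unknown covariance $\Gamma'$ is such that $\Gamma-\Gamma'$ is nonnegative definite, when the errors are conditionally $\sigma$-sub-Gaussian martingale differences independent of the fields. It also permits non-Gaussian fields and dependence between the series.

Denote by $R_G$ and $R_S$ the minimax risks $\inf_{\hat\mu}\sup\E\|\hat\mu-\mu\|$. The infimum is over all estimators with values in $C(\Theta)$. The supremum is over $\mu\in\C$ and over the laws allowed by (G) or (S), respectively. Clearly, $R_G\le R_S$.

A {\it linear estimator} has the form
\begin{equation}\label{lin}
\mu^*_w(t)=\sum_{i,j}w_{ij}(t)Y_{ij},
\end{equation}
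where $w:\Theta\to\R^n$ is continuous and nonrandom. Kernel-type estimators with nonrandom bandwidths are the standard examples. Its largest bias at $t$ is
$$b(t,w(t))=\max_{g\in\C}\big(g(t)-\ip{w(t)}{g_X}\big).$$
Our first characteristic of the design is
\begin{equation}\label{Omega}
\Omega=\inf_w\ \E\sup_{t\in\Theta}\big\{b(t,w(t))+|\ip{w(t)}{\eta^0}|\big\}.
\end{equation}
This problem is convex in $w$. The estimator we propose is (\ref{lin}) with weights that nearly attain the infimum. They depend on $X$, $\C$, $\Gamma$ and $\sigma$.

Let $R_{\rm lin}$ be the minimax risk of linear estimators under (G). Since $\eta^0$ is symmetric, the risk of (\ref{lin}) is at least the norm of its bias, and at least the expected norm of its random part. Hence
\begin{equation}\label{Rlin}
\Omega/2\le R_{\rm lin}\le\Omega .
\end{equation}

The second characteristic is a packing radius. Put $I(g)=\ip{g_X}{\Sigma^{-1}g_X}$ if $g_X$ lies in the range of $\Sigma$, with the inverse taken on that range, and $I(g)=\infty$ otherwise. This is a sum of one quadratic form per series. Define
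$$\Delta=\sup\Big\{\min_{l\ne l'}\|g_l-g_{l'}\|:\ m\ge2,\ \ g_1,\ldots,g_m\in\C,\ \ \max_l I(g_l)\le\log m\Big\}.$$

{\bf Theorem 1}. {\it Let $\Theta$ be covered by $M\ge2$ open balls of radius $\delta$ with centers in $\Theta$. For every design and all $\Gamma$, $\sigma$ and $\C$ as above,
\begin{equation}\label{T1}
\frac{\Delta}{20}\le R_G\le R_{\rm lin}\le\Omega\le5\Delta\,\lceil\log_2\log_2(2M)\rceil+\omega_\C(\delta).
\end{equation}
If $\C=H(\alpha,L)$, then
\begin{equation}\label{T1H}
\Omega\le C\Delta\log\log(n+2),
\end{equation}
where $C$ depends only on $\alpha$ and $k$.}

\medskip
Thus, for a H\"older ball, linear estimators lose at most a factor of order $\log\log n$. This loss can occur.

\medskip
{\bf Theorem 2}. {\it Let $k=1$, $\C=H(1,1)$, $\sigma=0$, and let one series be observed on the equidistant grid of $n$ points. For every sufficiently large $n$ there is a continuous covariance function $\Gamma$ for which
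$$R_{\rm lin}\ge c\,\frac{\log\log n}{n},\qquad R_G\le\frac Cn ,$$
with absolute constants $c$ and $C$.}

\begin{rem}
The use of one series is not essential. Observing $N$ series on the same grid and multiplying $\Gamma$ by $N$ changes neither risk, because the average of the series is a sufficient statistic.
\end{rem}

The nonlinear estimator in Theorem 2 uses the exact law of $\eta$. Under (S), no such gain is possible.

\medskip
{\bf Theorem 3}. {\it For every design and all $\Gamma$, $\sigma$ and $\C$ as above,
$$\Omega/2\le R_S\le C\,\Omega,$$
where $C$ is an absolute constant. The upper bound is provided by the estimators $(\ref{lin})$ with nearly optimal weights in $(\ref{Omega})$.}

\medskip
Theorems 1 and 3 also cover all intermediate models, such as independent identically distributed fields satisfying (S).

\medskip
{\bf Corollary 1}. {\it Let $\C=H(\alpha,L)$. Consider any family of laws of $\eta$ that satisfy $(S)$ and include $N(0,\Sigma)$. For every design, its minimax risk lies between $c\,\Omega/\log\log(n+2)$ and $C\Omega$, where $c=c(\alpha,k)$ and $C$ is absolute.}

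\begin{rem}
The proofs do not use the block structure of $\Sigma$. Theorems 1 and 3 therefore hold for regression with any covariance matrix of the errors.
\end{rem}

\head{3. Application to series with two observations}

Let $k=1$, $\sigma=0$, $\C=H(\alpha,1)$ with $0<\alpha\le1$, and
$$\Gamma(s,t)=\exp(-|s-t|^{2\beta}),\qquad 0<\beta<1.$$
Let $N=qm$ with integers $q\ge1$ and $m\ge2$. For each $p=1,\ldots,m$, exactly $q$ series are observed at the two points $(p-1)/m$ and $p/m$.

\medskip
{\bf Theorem 4}. {\it In this setting, each of $\Delta$, $\Omega$, $R_G$ and $R_S$ has the order
$$m^{-\alpha}+\min\Big\{\Big(\frac{\log N}{N}\Big)^{\alpha/(2\alpha+1)},\ \Big(\frac{m^{1-\beta}\log N}{N}\Big)^{1/2}\Big\}.$$
Under $(G)$, every estimator $(\ref{lin})$ whose weights are nonnegative and sum to one has maximal risk at least $cN^{-\alpha/(2\alpha+1)}$. All constants depend only on $\alpha$ and $\beta$.}

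\medskip
{\it Example}. Take a Lipschitz mean ($\alpha=1$), Ornstein--Uhlenbeck fluctuations ($\beta=1/2$), and $m$ of order $(N/\log N)^{2/5}$. The minimax error has the order $(\log N/N)^{2/5}$, while local averages cannot do better than $N^{-1/3}$. The optimal estimator carries information from distant points by adding up increments observed in different series. The idea of using correlation within a series to improve a kernel estimator appears in Wang (2003), where it reduces the asymptotic variance. Here it changes the exponent.

\head{4. Uniform consistency for the mean and covariance functions}

In this section we assume neither (G) nor (S), and there is no class $\C$. The fields $f_j$ are independent copies of an almost surely continuous field $f$. The errors are centered, independent of the fields, independent between series and uncorrelated within a series. We let $N\to\infty$. The design and the errors may depend on $N$.

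Let $\nu_N(U)$ be the number of series with a point in $U$. Let $\nu_N(U,U')$ be the number of series $j$ with $X_{ij}\in U$ and $X_{i'j}\in U'$ for some $i\ne i'$.

\medskip
{\bf Theorem 5}. {\it {\rm(a)} Consider all such models with $\E\|f\|<\infty$ and $\sup\E\xi_{ij}^2<\infty$. There is one sequence of estimators of $\mu$ that is uniformly consistent in probability in each of them if and only if $\nu_N(U)\to\infty$ for every nonempty open $U\subset\Theta$.

{\rm(b)} Consider all such models with $\E\|f\|^2<\infty$ and $\sup\E|\xi_{ij}|^p<\infty$ for some $p>2$. Such a sequence exists for the covariance function of $f$ if and only if $\nu_N(U,U')\to\infty$ for all nonempty open $U,U'\subset\Theta$.}

\begin{rem}
These conditions cover dense, sparse and mixed data at once. They do not replace the dense-data theorem of Linke, Borisov and Ruzankin (2023) when the design depends on the field, a case which that theorem allows.
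\end{rem}

\head{5. Conclusion}

For every nonrandom design, problem (\ref{Omega}) gives the minimax uniform error for the mean function up to an absolute constant under (S). Under (G), for H\"older classes, it gives this error within a factor of order $\log\log n$, and no smaller factor is valid for all covariance functions.

Two questions remain open. We have not found the order of $R_G$ up to a constant for each individual design and covariance. In particular, we do not know whether linear estimators can lose an unbounded factor for a standard covariance, such as that of the Wiener process. Also, our weights require $\C$ and the bounds $\Gamma$ and $\sigma$, and we do not study adaptation to them.

\head{6. Proofs}

We use two known inequalities. The first is Talagrand's comparison theorem (Talagrand, 2021; Vershynin, 2018, Section 8.6): there is an absolute constant $C_0$ such that, under (S), for every bounded $W\subset\R^n$,
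\begin{equation}\label{Tal}
\E\sup_{w\in W}|\ip{w}{\eta}|\le C_0\,\E\sup_{w\in W}|\ip{w}{\eta^0}|.
\end{equation}
The second is due to Brascamp and Lieb (1976): if a probability measure has a log-concave density with respect to $N(0,\Sigma)$, then its covariance matrix is at most $\Sigma$.

The first lemma converts the value $\Omega$ into a random mean function that resembles the noise. Representing an expected supremum by a coupling of the noise with a random index goes back to Fernique; see van Handel (2025). Couplings with log-concave conditional probabilities, as in part (c), were used by Hua, Song and Tudose (2026) for Talagrand's convexity problem.

\medskip
{\bf Lemma 1}. {\it Let $M$ and $\delta$ be as in Theorem $1$, and let $\varepsilon>0$. There are a random variable $\tau$ with at most $2M$ values, defined jointly with $\eta^0$, and functions $g_\tau\in\C$ such that

{\rm(a)} $\E(\eta^0\,|\,\tau)=(g_\tau)_X$ and $\E g_\tau=0$;

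{\rm(b)} $\E\|g_\tau\|\ge\Omega-\omega_\C(\delta)-\varepsilon\log(2M)$;

{\rm(c)} the probability of each value of $\tau$, given $\eta^0=y$, is a positive log-concave function of $y$.}

\medskip
{\it Proof.} Let $T$ be the set of centers of the balls, $H$ the range of $\Sigma$, and $\C_0=\{g\in\C:g_X\in H\}$. For $t\in T$ and $w\in H$ put
$$b_t(w)=\max_{g\in\C_0}\big(g(t)-\ip{w}{g_X}\big)\ge0 .$$
Since $\C$ is compact and convex, the minimax theorem gives $b_t(w)=\inf_{v\perp H}b(t,w+v)$. Also, $\ip{v}{\eta^0}=0$ almost surely for $v\perp H$. Weights given on $T$ extend to $\Theta$ by a partition of unity subordinate to the balls. By convexity, this adds at most $\omega_\C(\delta)$ to the supremum in (\ref{Omega}). Hence, for all $w=(w_t)\in H^T$,
\begin{equation}\label{disc}
\E\max_{t\in T,\ s=\pm1}u_{t,s}\ge\Omega-\omega_\C(\delta),\qquad u_{t,s}:=b_t(w_t)+s\ip{w_t}{\eta^0}.
\end{equation}

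Consider the smoothed criterion
$$\Psi(w)=\varepsilon\,\E\log\sum_{t,s}\exp(u_{t,s}/\varepsilon).$$
It is continuous and bounded below by $\E\max_t|\ip{w_t}{\eta^0}|$, which is a norm on $H^T$. So it has a minimizer, which we fix. Define $\tau$ by
$$\PP(\tau=(t,s)\,|\,\eta^0)=p_{t,s}(\eta^0):=\frac{\exp(u_{t,s}/\varepsilon)}{\sum_{t',s'}\exp(u_{t',s'}/\varepsilon)} .$$
The logarithm of $p_{t,s}$ is an affine function minus a convex one. This proves (c).

We have $p_{t,-1}(y)=p_{t,1}(-y)$. Therefore $\pi_t=\PP(\tau=(t,s))>0$ does not depend on $s$, and $\E(\eta^0\,|\,\tau=(t,s))=s\,m_t$ for some $m_t\in H$. The one-sided derivative of $\Psi$ with respect to $w_t$ in a direction $v\in H$ equals
$$2\pi_t\big(b_t'(w_t;v)+\ip{v}{m_t}\big),$$
and it is nonnegative. Hence $-m_t$ is a subgradient of $b_t$ at $w_t$. Since $\C_0$ is compact and convex, the subgradients are the vectors $-g_X$ for which $g\in\C_0$ attains the maximum defining $b_t(w_t)$. So there is $g_t\in\C_0$ with
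$$(g_t)_X=m_t,\qquad b_t(w_t)+\ip{w_t}{m_t}=g_t(t).$$
Put $g_{(t,s)}=sg_t$. Then (a) holds. Finally,
$$\varepsilon\log\sum_{t,s} e^{u_{t,s}/\varepsilon}=\sum_{t,s} p_{t,s}u_{t,s}-\varepsilon\sum_{t,s} p_{t,s}\log p_{t,s}.$$
Taking expectations, we obtain
$$\Psi(w)\le\sum_t2\pi_tg_t(t)+\varepsilon\log(2M)\le\E\|g_\tau\|+\varepsilon\log(2M).$$
Since $\Psi(w)$ is at least the left side of (\ref{disc}), (b) follows. $\hfill\Box$

\medskip
For a $\sigma$-field $\G\subset\sigma(\tau)$ put $g^\G=\E(g_\tau\,|\,\G)$. This function lies in $\C$, and $(g^\G)_X=\E(\eta^0\,|\,\G)$. The next lemma is one step of a chaining argument in the manner of Dudley (1967).

\medskip
{\bf Lemma 2}. {\it Let $\Delta'>\Delta$, and let $\G$ have at most $m^2$ atoms, where $m\ge2$ is an integer. Then there is $\G'\subset\G$ with fewer than $m$ atoms such that
$$\E\|g^\G\|\le\E\|g^{\G'}\|+5\Delta'.$$}

{\it Proof.} The vector $G=\Sigma^{-1/2}\eta^0$ is standard Gaussian in $H$. For an atom $B$ put $z=\E(G\,|\,B)$. By Jensen's inequality,
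$$e^{|z|^2}\le\E(e^{\ip{z}{G}}\,|\,B)\le e^{|z|^2/2}/\PP(B).$$
So $I(g^\G)=|z|^2\le2\log(1/\PP(B))$ on $B$. The entropy of $\G$ is at most $2\log m$, whence $\E I(g^\G)\le4\log m$. Put
$$\lambda=\max\big\{1,\ (I(g^\G)/\log m)^{1/2}\big\}.$$
Then $\E\lambda\le\sqrt5$, and $g^\G/\lambda$ belongs to the set $\{g\in\C:I(g)\le\log m\}$.

By the definition of $\Delta$, a maximal $\Delta'$-separated subset of this set has fewer than $m$ elements. Let $h$ be an element of it nearest to $g^\G/\lambda$, with a fixed rule for ties. Let $\G'=\sigma(h)$ and $\lambda'=\E(\lambda\,|\,\G')$. We have $\|g^\G-\lambda h\|\le\lambda\Delta'$, and conditioning gives $\|g^{\G'}-\lambda'h\|\le\lambda'\Delta'$. Since $\E(\lambda\|h\|)=\E(\lambda'\|h\|)$, it follows that
$$\E\|g^\G\|\le\E\|g^{\G'}\|+2\Delta'\,\E\lambda .$$
It remains to note that $2\sqrt5<5$. $\hfill\Box$

\medskip
{\it Proof of Theorem $1$.} Put $s=\lceil\log_2\log_2(2M)\rceil$. Start with $\G=\sigma(\tau)$ and apply Lemma 2 with $m=2^{2^{s-1}},2^{2^{s-2}},\ldots,2$. After $s$ steps the $\sigma$-field is trivial, and the corresponding function is $\E g_\tau=0$. Thus $\E\|g_\tau\|\le5s\Delta'$. Lemma 1(b), with $\varepsilon\downarrow0$ and $\Delta'\downarrow\Delta$, gives the last inequality in (\ref{T1}).

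The first inequality is a standard testing bound. Let $g_1,\ldots,g_m$ be admissible in the definition of $\Delta$, with pairwise distances at least $r>0$. Let $P_l$ be the law of $Y$ for $\mu=g_l/2$, and $P_0$ its law for $\mu=0$. The second moment of $dP_l/dP_0$ under $P_0$ is $e^{I(g_l)/4}\le m^{1/4}$. For any estimator, the events $B_l=\{\|\hat\mu-g_l/2\|<r/4\}$ are disjoint. By the Cauchy--Schwarz inequality,
$$\frac1m\sum_lP_l(B_l)\le\frac{m^{1/8}}m\sum_lP_0(B_l)^{1/2}\le m^{-3/8}<\frac45 .$$
So the risk is at least $r/20$ for some $l$. Together with (\ref{Rlin}), this proves (\ref{T1}).

Now let $\C=H(\alpha,L)$. Some open cube of side $cn^{-1/k}$ in $\Theta$ contains no design point. A smooth bump $g\in\C$ supported in it, with height $cLn^{-\alpha/k}$, has $I(g)=0$. Hence $\Delta\ge cLn^{-\alpha/k}$. Take $\delta=n^{-\max(\alpha,1)/k}$. Then
$$\omega_\C(\delta)\le CL\delta^{\min(\alpha,1)}\le C\Delta,$$
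and we may take $M\le Cn^{\max(\alpha,1)}$. This gives (\ref{T1H}). $\hfill\Box$

\medskip
{\it Proof of Theorem $2$.} We build an auxiliary model on a tree and then embed it in (\ref{model}). The construction uses the known fact that a high-dimensional signal can be detected when it cannot be estimated (Ingster and Suslina, 2003). Here, detecting a signal at a node reveals the path that leads to the node.

{\it The auxiliary model.} Fix an integer $J\ge2$ and put $d_i=2^iJ^4$. A {\it node} of depth $i\in\{0,\ldots,J\}$ is a sequence $v=(a_0,\ldots,a_{i-1})$ with $a_l\in\{-1,1\}^{d_l}$. There are at most $2^{d_i}$ nodes of depth $i$. Let $v_l$ be the node formed by the first $l$ terms of $v$, and write $u\preceq v$ if $u=v_l$ for some $l\le i$. The parameter $\theta$ consists of one vector $\theta_v\in\R^{d_l}$ for each node $v$ of each depth $l<J$. The quantities to be estimated are
$$\ell_v(\theta)=\sum_{l<i}d_l^{-1}\ip{a_l}{\theta_{v_l}},\qquad v=(a_0,\ldots,a_{i-1}).$$

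For $0\le i\le l<J$ we always write $r=l-i+1$. If $i<l$, choose linear isometries $U_v^i:\R^{d_l}\to\R^{56r^4d_l}$, one for each node $v$ of depth $l$, such that
\begin{equation}\label{inc}
\|(U_v^i)^\top U_{v'}^i\|_{\rm op}\le r^{-2}\qquad(v\ne v').
\end{equation}
To see that this is possible, choose them independently and uniformly. For fixed unit vectors $x$ and $x'$, the bound for the measure of a spherical cap gives
$$\PP\big(|\ip{U_v^ix}{U_{v'}^ix'}|>r^{-2}/2\big)\le2e^{-7d_l}.$$
The operator norm is at most twice the maximum over $x,x'$ in a $1/4$-net of the sphere with at most $9^{d_l}$ points. So (\ref{inc}) fails with probability at most $2\cdot324^{d_l}e^{-7d_l}<1$. If $i=l$, let $U_v^i$ be the identity of $\R^{d_l}$.

For a node $u$ of depth $i$ and for $i\le l<J$, put
$$S_{u,l}\theta=\sum_{v\succeq u,\ v\text{ of depth }l}U_v^i\theta_v,\qquad y_{u,l}=r^{-1}S_{u,l}\theta+G_{u,l},$$
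where the $G_{u,l}$ are independent standard Gaussian vectors. We write these observations as $y=A\theta+G$. The map $A$ is injective, because $S_{u,i}\theta=\theta_u$.

Let ${\cal P}$ be the set of $\theta$ such that, for all $i\le l<J$,
\begin{align}
&|(U_v^i)^\top S_{u,l}\theta-\theta_v|\le r^{-2}\sqrt{d_l}&&\text{for all $u\preceq v$ of depths $i$ and $l$},\label{P1}\\
&\sum_{u\in{\cal U}}|S_{u,l}\theta|^2\le d_l&&\text{for all sets ${\cal U}$ of at most $J^4$ nodes of depth $i$}.\label{P2}
\end{align}
In particular, $|\theta_v|\le\sqrt{d_l}$ for $\theta\in{\cal P}$ and $v$ of depth $l$.

\medskip
{\bf Lemma 3}. {\it There are estimators $\hat\ell_v(y)$ such that $\E\max_v|\hat\ell_v-\ell_v(\theta)|\le C$ for all $\theta\in4{\cal P}$, where $C$ does not depend on $J$.}

\medskip
{\it Proof.} For each pair $i\le l<J$, mark the $J^4$ nodes $u$ of depth $i$ with the largest $|y_{u,l}|$, or all of them if there are fewer. At most $J^6$ nodes are marked in total, and the root is among them. Let ${\cal T}$ consist of the marked nodes and their ancestors. For a node $v=(a_0,a_1,\ldots)$, let $i(v)$ be the largest $i$ with $v_i\in{\cal T}$, and put
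$$\hat\ell_v=\sum_{l<i(v)}d_l^{-1}\ip{a_l}{y_{v_l,l}}.$$

We first bound the random part of $\hat\ell_v$. The set ${\cal T}$ has at most $J^6$ nodes of depth $l+1$. They are determined by the observations attached to nodes of depth greater than $l$. Hence they are independent of the vectors $G_{u,l}$ with $u$ of depth $l$, and the Gaussian maximal inequality gives
\begin{equation}\label{rand}
\E\max_v|\hat\ell_v-\ell_{v_{i(v)}}(\theta)|\le\sum_{l<J}\big(2\log(2J^6)/d_l\big)^{1/2}\le C.
\end{equation}

Next we bound the omitted terms. Let $u$ have depth $i$, and let $p\le56r^4d_l$ be the dimension of $y_{u,l}$. Put
$$e_{u,l}=|y_{u,l}|^2-p-r^{-2}|S_{u,l}\theta|^2=2r^{-1}\ip{S_{u,l}\theta}{G_{u,l}}+|G_{u,l}|^2-p.$$
We have $|S_{u,l}\theta|\le4\sqrt{d_l}$. By the Gaussian tail bound and the chi-square bound of Laurent and Massart (2000, Lemma 1),
$$|e_{u,l}|\le8\sqrt{2d_lx}+2\sqrt{px}+2x$$
with probability at least $1-4e^{-x}$. Take $x=2d_i=2^{2-r}d_l$ and sum over $u$ and $l$. Outside an event of probability at most $4J^2e^{-d_0}\le1/J$, we get
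\begin{equation}\label{good}
|e_{u,l}|\le Cr^22^{-r/2}d_l\qquad\text{for all $u$ and $l$}.
\end{equation}

Assume (\ref{good}), and let $u$ be an unmarked node of depth $i\le l<J$. By (\ref{P2}), one of the $J^4$ nodes $u'$ marked for the pair $(i,l)$ has $|S_{u',l}\theta|^2\le16d_l/J^4$. Since $|y_{u,l}|\le|y_{u',l}|$ and $r\le J$,
$$|S_{u,l}\theta|^2\le16d_l/J^4+Cr^42^{-r/2}d_l\le Cr^{-4}d_l .$$
By (\ref{P1}), every $v\succeq u$ of depth $l$ then satisfies $|\theta_v|\le Cr^{-2}\sqrt{d_l}$.

Now consider the sum $\ell_v(\theta)-\ell_{v_{i(v)}}(\theta)$. Each of its terms is at most $4$ in absolute value. If it has more than one term, then $v_{i(v)+1}$ is an unmarked node of depth less than $J$. So under (\ref{good}) the sum is at most $4+C\sum_{r\ge1}r^{-2}$ in absolute value, for all $v$ at once. Otherwise it is at most $4J$, and this happens with probability at most $1/J$. Together with (\ref{rand}), this proves the lemma. $\hfill\Box$

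\medskip
{\it A parameter that resembles the noise.} Let $\tau=(a_0,\ldots,a_{J-1})$ now be a uniformly distributed node of depth $J$. Define $\theta^\tau$ by $\theta^\tau_{\tau_l}=a_l$ for $l<J$, with all other components zero. Only one component is nonzero at each depth. So (\ref{P2}) holds, (\ref{P1}) follows from (\ref{inc}), and $\theta^\tau\in{\cal P}$. Also, $\ell_\tau(\theta^\tau)=J$.

For any vector $z=(z_{u,l})$,
$$\ip{z}{A\theta^\tau}=\sum_{l<J}\Big\langle a_l,\ \sum_{i\le l}r^{-1}(U^i_{\tau_l})^\top z_{\tau_i,l}\Big\rangle .$$
The inner sum depends only on $a_0,\ldots,a_{l-1}$. Its squared norm is at most $2\sum_u|z_{u,l}|^2$, because $\sum_r r^{-2}<2$. Integrating successively over $a_{J-1},\ldots,a_0$, and using $\cosh x\le e^{x^2/2}$, we obtain
\begin{equation}\label{sg}
\E\exp\ip{z}{A\theta^\tau}\le\exp(|z|^2).
\end{equation}

{\it The embedding.} Each inequality in (\ref{P1}) and (\ref{P2}) has the form $|B\theta|\le1$, where the matrix $B$ has at most $56J^8d_J$ rows. Replace the Euclidean norm by the maximum of the scalar products with a $1/2$-net of the unit sphere. In dimension $p$, such a net needs at most $5^p$ points. This gives a finite set $\Phi$ of linear functionals such that
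$${\cal P}\subset\{\theta:\max_{\varphi\in\Phi}|\varphi(\theta)|\le1\}\subset2{\cal P},\qquad\log\#\Phi\le CJ^{12}2^J.$$

Form a list of linear functionals of $\theta$ as follows. First write down $\ell_v$ along a depth-first walk that visits all nodes and starts and ends at the root, where $\ell_v=0$. Then write the pair $\varphi,0$ for each $\varphi\in\Phi$. The list has at most $\exp(CJ^{12}2^J)$ terms. Choose $J=\lfloor c\log\log n\rfloor$, with $c$ so small that this is at most $n$ for large $n$. Append zeros to obtain exactly $n$ terms $\lambda_1,\ldots,\lambda_n$.

Put $h=1/(n-1)$. Let $g_\theta$ be the piecewise linear function equal to $h\lambda_p(\theta)$ at the design point $(p-1)h$, $p=1,\ldots,n$. On ${\cal P}$, consecutive terms of the list differ by at most $1$, and $g_\theta(0)=0$. Every $\varphi\in\Phi$ is adjacent to a zero. Therefore
\begin{equation}\label{emb}
\theta\in{\cal P}\ \Rightarrow\ g_\theta\in\C,\qquad g_\theta\in2\C\ \Rightarrow\ \theta\in4{\cal P}.
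\end{equation}
Since ${\cal P}$ is bounded, the linear map $\theta\mapsto(g_\theta)_X$ is injective. Let $\zeta$ have the law $N(0,(A^\top A)^{-1})$, so that $A\zeta$ is standard Gaussian in the range of $A$. Take $f_1=\mu+g_\zeta$, and let $\Gamma$ be its covariance function. It is continuous.

{\it The upper bound.} Let $H$ be the space of all vectors $(g_\theta)_X$. The coset $Y+H=\mu_X+H$ is nonrandom and observable. Among the vectors $g_X$, $g\in\C$, in this coset, take the one of least Euclidean norm. Let $\mu_0\in\C$ be its linear interpolant. Then $(\mu-\mu_0)_X=(g_\theta)_X$ for a nonrandom $\theta$. Here $g_\theta\in2\C$, so $\theta\in4{\cal P}$ by (\ref{emb}).

From $Y-(\mu_0)_X$ we recover $\theta+\zeta$. Add to $A(\theta+\zeta)$ an independent standard Gaussian vector in the orthogonal complement of the range of $A$. The result has the law of $y$. Estimate each $\ell_v(\theta)$ by Lemma 3, and estimate the other terms of the list by zero, with error at most $2$. Multiply by $h$, interpolate linearly and add $\mu_0$. The resulting estimator has risk at most $Ch$. Averaging over the added Gaussian vector does not increase the risk. Hence $R_G\le C/n$.

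{\it The lower bound.} Put $g=g_{\theta^\tau}/\sqrt2$. Then $g\in\C$ and $\|g\|\ge hJ/\sqrt2$. For $w\in\R^n$ there is $z$ in the range of $A$ such that $\ip{w}{(g_\theta)_X}=\ip{z}{A\theta}$ for all $\theta$. Substituting $\theta=\zeta$ shows that $\ip{w}{\Sigma w}=|z|^2$. By (\ref{sg}), the random vector $g_X$ therefore satisfies (S). For any weights $w(\cdot)$,
$$\|g\|\le\sup_tb(t,w(t))+\sup_t|\ip{w(t)}{g_X}|.$$
Take expectations and apply (\ref{Tal}). We get $hJ/\sqrt2\le(1+C_0)\Omega$, and (\ref{Rlin}) completes the proof of Theorem 2. $\hfill\Box$

\medskip
{\it Proof of Theorem $3$.} For $\mu\in\C$,
$$\|\mu^*_w-\mu\|\le\sup_tb(t,w(t))+\sup_t|\ip{w(t)}{\eta}|.$$
By (\ref{Tal}), this gives $R_S\le(1+C_0)\Omega$.

For the lower bound, take $\tau$ and $g_\tau$ from Lemma 1. By (c), the conditional law of $\eta^0$ given $\tau$ has a log-concave density with respect to $N(0,\Sigma)$. So has every exponential tilt of this law. By the Brascamp--Lieb inequality, the Hessian of its logarithmic moment generating function is everywhere at most $\Sigma$. By (a), its mean is $(g_\tau)_X$. Hence, given $\tau$, the vector $\eta^0-(g_\tau)_X$ satisfies (S).

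Thus $\eta^0$ is an admissible observation in two ways. Given $\tau$, it has mean function $g_\tau$. Unconditionally, it has mean function $0$. If an estimator has maximal risk $R$ under (S), then
$$\E\|g_\tau\|\le\E\|\hat\mu(\eta^0)-g_\tau\|+\E\|\hat\mu(\eta^0)\|\le2R.$$
Use (b), and let first $\varepsilon$ and then $\delta$ tend to zero. Since $\C$ is compact, $\omega_\C(\delta)\to0$. We obtain $\Omega\le2R$. $\hfill\Box$

\medskip
{\it Proof of Theorem $4$.} Average the half-sums and the differences of the two observations over the $q$ series on the $p$th interval, and call the results $S_p$ and $D_p$. Under (G) these $2m$ variables are independent, with variances of orders $1/q$ and $m^{-2\beta}/q$, respectively. Writing $g_p=g(p/m)$, we have
\begin{equation}\label{info}
I(g)\le Cq\sum_p\big\{(g_{p-1}+g_p)^2+m^{2\beta}(g_p-g_{p-1})^2\big\}.
\end{equation}
Put $h_0=(\log N/N)^{1/(2\alpha+1)}$, $h=\max\{h_0,m^{\beta-1}\}$ and $\rho=(\log N/(Nh))^{1/2}$. The claimed order is $m^{-\alpha}+\rho$. By Theorems 1 and 3, it suffices to bound $\Omega$ from above and $\Delta$ from below.

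For a grid point $t$, choose $l$ consecutive intervals whose union contains $t$. Let $\bar S$ be the average of the $S_p$ over them. For $l=\lceil mh_0\rceil$, the bias of $\bar S$ is at most $h_0^\alpha+m^{-\alpha}$, and its variance is at most $1/(Nh_0)$.

Alternatively, take $l=\lceil m^\beta\rceil$. Telescoping gives $\mu(t)-\E\bar S=\sum_pc_p\E D_p$, where $p$ runs over the chosen intervals, $|c_p|\le1$, and the $c_p$ do not depend on $\mu$. So $\bar S+\sum_pc_pD_p$ is unbiased, with variance at most
$$C\big(1/(ql)+lm^{-2\beta}/q\big)\le Cm^{1-\beta}/N .$$
In both cases, the maximum over the grid costs a factor $C\sqrt{\log N}$ in the random part, and linear interpolation adds at most $m^{-\alpha}$ to the bias. The better of the two choices gives $\Omega\le C(m^{-\alpha}+\rho)$.

A tent function between two neighboring grid points shows that $\Delta\ge cm^{-\alpha}$. So we may assume that $N$ is large and $\rho\ge m^{-\alpha}$. Since $\rho\le h_0^\alpha$, we then have $m\ge1/h_0$ and $h\le h_0^{1-\beta}$. Hence $\log\lfloor1/h\rfloor\ge c\log N$. Take $\lfloor1/h\rfloor$ tents of height $c_1\rho$ on nonoverlapping intervals of length $h$. They belong to $\C$ for $c_1\le1/2$, because $\rho\le h^\alpha$. As $mh\ge m^\beta\ge1$, inequality (\ref{info}) gives
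$$I(g)\le Cc_1^2\rho^2qmh=Cc_1^2\log N$$
for each tent. For small $c_1$ they are admissible in the definition of $\Delta$, so $\Delta\ge c_1\rho$.

Finally, let nonnegative weights with sum one have maximal risk $R$. Take $t=1/(2m)$ and $\mu(x)=|x-t|^\alpha$. The bias at $t$ is at most $R$, so at least half of the weight lies within the distance $d=(2R)^{1/\alpha}$ of $t$. In particular, $d\ge1/(2m)$, and at most $CNd$ series have a point within that distance. Covariances within a series are at least $e^{-1}$. By the Cauchy--Schwarz inequality, the variance at $t$ is at least $c/(Nd)$. Hence $R^{2+1/\alpha}\ge c/N$. $\hfill\Box$

\medskip
{\it Proof of Theorem $5$.} (a) Suppose that the condition holds. Divide $\Theta$ into $m^k$ equal cubes, where $m=m_N\to\infty$ so slowly that each cube is visited by at least $m^{k+3}$ series. In each cube, take one observation from each visiting series, truncate it to $[-m,m]$, and average. By Chebyshev's inequality, the probability that some average differs from its expectation by more than $\varepsilon$ is at most $\varepsilon^{-2}m^km^2/m^{k+3}\to0$. The bias tends to zero uniformly, because $\mu$ is continuous and the $Y_{ij}$ are uniformly integrable. Multilinear interpolation between the centers of the cubes, continued as a constant in each coordinate near the boundary, makes the estimator continuous.

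Conversely, let $\nu_N(U)\le q$ along a subsequence. Take a continuous $\psi$ that vanishes outside $U$ and has $\|\psi\|=1$. Let $f=\epsilon\psi$, where $\epsilon$ is a random sign with mean $1/2$ or $-1/2$, and use the same errors in both cases. The observations depend on at most $q$ signs, so the likelihood ratio of their two laws is at most $3^q$. The two means are at distance $1$. Hence no estimator is consistent in both cases.

(b) Apply the same construction on $\Theta^2$ to the products $Y_{ij}Y_{i'j}$, $i\ne i'$. They are uniformly integrable, and their expectations are values of the continuous function $\E f(s)f(t)$. This function is therefore estimated uniformly consistently. The condition in (b) implies that in (a), so we can subtract the product of the estimated means.

Conversely, let $\nu_N(U,U')\le q$ along a subsequence. By shrinking the sets we may assume them disjoint. Choose $\psi$ and $\psi'$ as in (a) for $U$ and $U'$. Let $f=\epsilon(\psi+\epsilon'\psi')$, where $\epsilon$ and $\epsilon'$ are independent signs, $\E\epsilon=0$ and $\E\epsilon'=\pm1/2$. A series that misses $U$ or $U'$ has the same law in both cases. So the likelihood ratio is again at most $3^q$, while the two covariance functions are at distance at least $1$. $\hfill\Box$

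\head{References}

\begingroup
\parindent0pt \parskip4pt

Berger, M., Hermann, P., and Holzmann, H. (2023), `From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis', arXiv:2306.04550.

Brascamp, H.J. and Lieb, E.H. (1976), `On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation', \emph{J. Funct. Anal.} 22, 366--389.

Cai, T.T. and Yuan, M. (2011), `Optimal estimation of the mean function based on discretely sampled functional data: phase transition', \emph{Ann. Statist.} 39, 2330--2355.

Dette, H. and Hu, Q. (2026), `Mean estimation in spatial functional data', arXiv:2610.31949.

Donoho, D.L. (1994a), `Statistical estimation and optimal recovery', \emph{Ann. Statist.} 22, 238--270.

Donoho, D.L. (1994b), `Asymptotic minimax risk for sup-norm loss: solution via optimal recovery', \emph{Probab. Theory Relat. Fields} 99, 145--170.

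Dudley, R.M. (1967), `The sizes of compact subsets of Hilbert space and continuity of Gaussian processes', \emph{J. Funct. Anal.} 1, 290--330.

Gupta, N. and Sriperumbudur, B.K. (2026), `Minimax optimal estimation of mean and covariance functions with spectral regularization', arXiv:2603.18311.

Hua, D.M., Song, A., and Tudose, S. (2026), `On Talagrand's convexity conjecture', arXiv preprint.

Ibragimov, I.A. and Khasminskii, R.Z. (1985), `On nonparametric estimation of the value of a linear functional in Gaussian white noise', \emph{Theory Probab. Appl.} 29, 18--32.

Ingster, Yu.I. and Suslina, I.A. (2003), \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, New York: Springer.

Juditsky, A. and Nemirovski, A. (2020), `On polyhedral estimation of signals via indirect observations', \emph{Electron. J. Statist.} 14, 458--502.

Korostelev, A.P. (1993), `An asymptotically minimax regression estimator in the uniform norm up to exact constant', \emph{Theory Probab. Appl.} 38, 737--743.

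Laurent, B. and Massart, P. (2000), `Adaptive estimation of a quadratic functional by model selection', \emph{Ann. Statist.} 28, 1302--1338.

Li, Y. and Hsing, T. (2010), `Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data', \emph{Ann. Statist.} 38, 3321--3351.

Linke, Yu.Yu. and Borisov, I.S. (2024), `Universal nonparametric kernel-type estimators for the mean and covariance functions of a stochastic process', \emph{Theory Probab. Appl.} 69, 35--58.

Linke, Yu.Yu., Borisov, I.S., and Ruzankin, P.S. (2023), `Universal kernel-type estimation of random fields', arXiv:2307.00264.

Patilea, V. and Saidi, M. (2026), `Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data', arXiv:2609.19889.

Talagrand, M. (2021), \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Cham: Springer.

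van Handel, R. (2025), `On the subgaussian comparison theorem', arXiv preprint.

Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.

Wang, N. (2003), `Marginal nonparametric kernel regression accounting for within-subject correlation', \emph{Biometrika} 90, 43--52.

Zhang, X. and Wang, J.-L. (2016), `From sparse to dense functional data and beyond', \emph{Ann. Statist.} 44, 2281--2321.

\endgroup
\end{document}
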